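\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Rigidity in multi-marginal optimal transport: Monge solutions and missing interactions force bilinear costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass and Vargas-Jim\'enez showed that absolute continuity of several marginals can yield Monge solutions even when some pairs of variables do not interact. In dimension $n\geq2$, their explicit examples of this kind are bilinear in suitable coordinates, or are glued together along single variables. We prove that this is forced. If a non-degenerate pairwise cost admits Monge solutions for all regular marginals, then its interaction graph is distance-hereditary, and each edge cost is bilinear after a change of coordinates, unless its endpoints are twins in their block. Both conclusions are sharp. For costs with no such bilinear edges, Monge solutions arise only by gluing, along a tree, costs which are twisted on splitting sets. As applications, we determine all non-degenerate cyclic costs with four or more marginals which always admit Monge solutions, and show that the four-cycle of squared Riemannian distances does so locally if and only if the manifold is flat.
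\end{abstract}

\section{INTRODUCTION}

Let $X_1,\dots,X_m$ be connected smooth $n$-dimensional manifolds, $X=\prod_{i=1}^mX_i$ and $c\in C^2(X)$. For compactly supported probability measures $\mu_i$ on $X_i$, the Kantorovich problem is
\begin{equation}\label{KP}
\min\Big\{\int_X c\,d\gamma:\ \gamma\text{ has marginals }\mu_1,\dots,\mu_m\Big\},\tag{KP}
\end{equation}
and the Monge problem is
\begin{equation}\label{MP}
\inf\Big\{\int_{X_1}c(x_1,T_2x_1,\dots,T_mx_1)\,d\mu_1:\ (T_i)_\sharp\mu_1=\mu_i\Big\}.\tag{MP}
\end{equation}
The two values agree when $\mu_1$ has no atoms \cite{Pratelli}. In that case \eqref{MP} has a minimizer exactly when some solution of \eqref{KP} is induced by a map.

Gangbo and \'Swi\c{e}ch \cite{GS} obtained such solutions for the cost $\sum_{i<j}|x_i-x_j|^2$. Their result and its extensions, such as \cite{Pass11,KP15}, were unified by Kim and Pass \cite{KP} under the condition of twist on splitting sets, which requires regularity of $\mu_1$ only. Pass and Vargas-Jim\'enez \cite{PV} weakened this condition in exchange for regularity of further marginals. This allows costs in which some variables do not interact, such as the quadratic costs on cycles and other graphs in \cite{PV20,PV21}.

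The examples in \cite[Section 4]{PV} show a striking contrast. On the line, a large nonlinear class works on every connected graph (Proposition 4.1 there). In higher dimensions, the explicit examples with a missing interaction are bilinear (Proposition 4.2) or glued along single variables (Proposition 4.4). Proposition 4.3 there allows general costs on a four-cycle under an implicit hypothesis, but the one instance given is again bilinear after a change of coordinates. We therefore ask: \emph{when $n\geq2$, can regularity of the marginals compensate for a missing interaction in a truly nonlinear cost, other than by gluing?}

For non-degenerate pairwise costs we show that it cannot. Theorem \ref{rigid} derives the bilinear structure from the mere existence of Monge solutions for all regular marginals. Theorem \ref{sharp} shows that its restrictions on the graph, and on the set of nonlinear edges, cannot be improved. Theorem \ref{curved} then characterizes the condition of \cite{PV} for costs without this bilinear structure, and identifies the marginals which must be regular.

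The closest earlier result is in \cite{PV20}, for the cost $\sum_{k<m}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2$. There, Monge solutions are obtained when $m=4$ and $F$ is a positive multiple of the identity. Solutions on higher dimensional sets are constructed for other linear $F$, and for $m\geq5$. Those counterexamples concern quadratic costs, whereas the costs here are arbitrary $C^2$ functions on the edges of an arbitrary graph. Our counterexamples also have a unique optimal plan, so that \eqref{MP} has no minimizer at all. Non-attainment was previously found for particular repulsive costs on complete graphs; see \cite{GKR,OAI}, and see \cite{MP} for plans on several graphs.

Our starting point is the link between mixed Hessians and higher dimensional solutions \cite{Pass12,PV20}: we construct a non-negative quadratic form with a kernel of dimension $n+1$. For a nonlinear cost, this kernel need not be tangent to a splitting set. Instead we extract from it two points over the same $x_1$, and grow each into an $n$-dimensional sheet of an optimal plan. Excluding such plans gives a pointwise identity around four-cycles. For $n\geq2$ this identity is overdetermined, and we integrate it.

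Section 2 contains the definitions and the construction of non-Monge solutions. The three theorems are proved in Section 3, and Section 4 applies them to specific costs.

\section{Preliminaries}

Set $V=\{1,\dots,m\}$, $D_i=D_{x_i}$ and $C_{ij}=D^2_{x_ix_j}c$. In charts, $C_{ij}$ is an $n\times n$ matrix and $C_{ji}=C_{ij}^T$. We write $f\simeq g$ if $f-g$ is a sum of functions of single variables $x_i$.

\begin{definition}
Let $G=(V,E)$ be a connected graph. The cost $c$ has \emph{interaction graph} $G$ if $C_{ij}$ is everywhere invertible for $ij\in E$, and identically zero for $ij\notin E$, $i\ne j$. It is \emph{pairwise} if moreover $c=\sum_{ij\in E}c_{ij}(x_i,x_j)$ with $c_{ij}\in C^2$. An edge $ij$ is \emph{flat} if $c_{ij}\simeq\phi(x_i)\cdot\psi(x_j)$ for some $C^1$ local diffeomorphisms $\phi,\psi$ into $\R^n$.
\end{definition}

Throughout, $c$ has interaction graph $G$. If $G$ has no triangles, then each $C_{ij}$ depends only on $(x_i,x_j)$, and $c$ is automatically pairwise.

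Fix any point $o\in X$. An edge is flat if and only if
\begin{equation}\label{flat}
C_{ij}(x_i,x_j)=C_{ij}(x_i,o_j)\,C_{ij}(o)^{-1}\,C_{ij}(o_i,x_j)\qquad\text{for all }x_i,x_j.
\end{equation}
Indeed, \eqref{flat} holds whenever $C_{ij}$ is a matrix function of $x_i$ times a matrix function of $x_j$. Conversely, comparing mixed derivatives shows that \eqref{flat} implies
\begin{equation}\label{chart}
\begin{split}
c_{ij}&\simeq\psi_{ij}(x_i)^TC_{ij}(o)\,\psi_{ji}(x_j),\quad\text{where}\\
\psi_{ij}(x_i)&=C_{ji}(o)^{-1}\big(D_jc_{ij}(x_i,o_j)-D_jc_{ij}(o_i,o_j)\big).
\end{split}
\end{equation}

\begin{definition}
The cost $c$ has the \emph{Monge property} if, for all marginals with continuous, compactly supported densities, at least one solution of \eqref{KP} is induced by a map.
\end{definition}

Borel functions $u_i:X_i\to\R$ are \emph{admissible} if $\sum_iu_i\leq c$ on $X$. Points where equality holds are \emph{contact points}.

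\begin{definition}\label{twist}
Let $1\in P\subseteq V$. The cost $c$ is \emph{$P$-twisted} if the following holds for all admissible $(u_i)$: if $x,y$ are contact points with $x_1=y_1$, and $u_i$ is differentiable at $x_i$ and $y_i$ for each $i\in P$, then $x=y$. When $r\in P$ plays the role of the index $1$, we say \emph{$P$-twisted from $r$}.
\end{definition}

This follows from twist on splitting sets with respect to $(x_i)_{i\in P}$, as defined in \cite[Definition 2.4]{PV}. It is the form of that condition which is used in the proof of the next theorem; see \cite[Remarks 2.5 and 3.1]{PV}. For $P=\{1\}$ it is the condition of \cite{KP}, tested where $u_1$ is differentiable.

\begin{theorem}[{\cite[Theorem 3.1]{PV}}]\label{PVthm}
If $c$ is $P$-twisted and $\mu_i$ is absolutely continuous for every $i\in P$, then \eqref{KP} has a unique solution, and it is induced by a map.
\end{theorem}

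Semi-concavity of $c$, assumed in \cite{PV}, is needed only on compact neighbourhoods of the supports, where it holds. Potentials defined there extend admissibly to the $X_i$ by taking sufficiently negative values elsewhere.

We also need some graph theory. A \emph{block} of $G$ is a maximal connected subgraph with no cut vertex of its own; each edge lies in exactly one block. We let $r(B)$ be the vertex of the block $B$ nearest to $1$; every path from $1$ to $B$ passes through it. For pairwise $c$, set $c_B=\sum_{ij\in E(B)}c_{ij}$. An edge $ij$ of $B$ is a \emph{twin edge} if every other vertex of $B$ is adjacent to both of $i,j$ or to neither. A block is complete if and only if all its edges are twin edges. If all blocks are complete, $G$ is a \emph{block graph}.

A connected graph is \emph{distance-hereditary} if distances in each connected induced subgraph agree with those in the whole graph \cite{Howorka}. Block graphs are examples. By \cite{BM}, a distance-hereditary graph with at least two vertices has a vertex of degree one, or two vertices with the same neighbours apart from each other.

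\subsection{Strict pairs and gluing}

For $x,y\in X$ let $W=W(x,y)=\{i:x_i\neq y_i\}$. For $U\subseteq V$, let $x^U$ be the point with coordinates $y_i$ for $i\in U$ and $x_i$ otherwise. We say $U$ \emph{splits} $W$ if $W\cap U$ and $W\setminus U$ are both nonempty.

\begin{definition}
Two distinct points $x,y$ form a \emph{strict pair} if there are functions $u_i:\{x_i,y_i\}\to\R$ such that $c-\sum_iu_i$ vanishes at $x$ and $y$ and is positive at all other points $x^U$. They form a \emph{branching pair} if, in addition, $1\notin W$ and $D_ic(x)=D_ic(y)$ for every $i\notin W$.
\end{definition}

Strictness depends only on the function $U\mapsto c(x^U)$ on subsets of $W$. It is unaffected by adding a function $b_0+\sum_{i\in U}b_i$, or by multiplying by a positive constant. It also survives small perturbations, since the two equalities can be restored by adjusting one $u_i$ with $i\in W$.

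For a pairwise cost, put
\[
\omega_{ij}=c_{ij}(x_i,y_j)+c_{ij}(y_i,x_j)-c_{ij}(x_i,x_j)-c_{ij}(y_i,y_j).
\]
Then
\[
\omega(U):=\sum_{ij\in E,\ i\in U,\ j\notin U}\omega_{ij}=c(x^U)+c(x^{V\setminus U})-c(x)-c(y).
\]
Thus for a strict pair,
\begin{equation}\label{cut}
\omega(U)>0\ \text{ if $U$ splits $W$},\qquad\omega(U)=0\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{minimal}
If $c$ is not $P$-twisted, there is a strict pair $x,y$ with $1\notin W$ and $D_ic(x)=D_ic(y)$ for all $i\in P\setminus W$.
\end{lemma}
\begin{proof}
Take contact points $x\neq y$ violating Definition \ref{twist}. Replace $y$ by a contact point $x^U\neq x$ with $U$ minimal. The new pair is strict. For $i\in P\setminus W$, both derivatives equal $Du_i(x_i)$.
\end{proof}

The next lemma extends \cite[Proposition 4.4]{PV} from chains to trees, for pairwise costs.

\begin{lemma}\label{glue}
Let $c$ be pairwise, and let $P$ contain $1$ and all cut vertices. If $c_B$ is $(P\cap B)$-twisted from $r(B)$ for every block $B$, then $c$ is $P$-twisted.
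\end{lemma}
\begin{proof}
Let $(u_i)$, $x$ and $y$ be as in Definition \ref{twist}, and fix a block $B$. After deleting the edges of $B$, let $A_j$ be the component containing $j\in B$, and let $c_{A_j}$ be the sum of its edge costs. Define
\[
\tilde u_j(z_j)=\sup\Big\{\sum_{i\in A_j}u_i(z_i)-c_{A_j}(z):\ z_i\in X_i\text{ for }i\in A_j\setminus\{j\}\Big\}.
\]
These functions are finite, Borel and admissible for $c_B$. The restrictions $x_B,y_B$ are contact points, and the suprema there are attained at the remaining coordinates of $x$ and $y$.

Let $j\in P\cap B$. Freezing the other coordinates at $x$ in the supremum gives a minorant of $\tilde u_j$, and admissibility for $c_B$ gives a majorant. Both touch $\tilde u_j$ at $x_j$ and are differentiable there. So $\tilde u_j$ is differentiable at $x_j$, and likewise at $y_j$. Hence $x_{r(B)}=y_{r(B)}$ implies $x_B=y_B$. Induction over the blocks, moving away from $1$, gives $x=y$.
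\end{proof}

\subsection{Construction of non-Monge solutions}

We use the following expansion twice. Let $O\subset V$, $j\notin O$ and $\Theta=\mathrm{diag}(t_iI)_{i\in O}$. In charts at a fixed point, let $C_{OO}$ be the Hessian of $c$ in the variables indexed by $O$, and set
\[
R(t)=-(I+\Theta C_{OO})^{-1}\Theta C_{Oj}.
\]
Suppose $j=i_0,i_1,\dots,i_k$ is an induced path with $i_1,\dots,i_k\in O$. Let $t_i=\tau$ at these $k$ vertices and $t_i=0$ elsewhere. Then the blocks $R_i$ vanish off the path, and the Neumann series gives
\begin{equation}\label{neumann}
R_{i_k}=(-\tau)^kC_{i_ki_{k-1}}\cdots C_{i_1i_0}+O(\tau^{k+1}).
\end{equation}
This matrix is invertible for small $\tau>0$.

\begin{lemma}\label{branch}
If $c$ has a branching pair, there are marginals with continuous, compactly supported densities for which \eqref{KP} has a unique solution, and this solution is not induced by a map. If $c$ is smooth, so are the densities.
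\end{lemma}
\begin{proof}
Let $x,y$ be the pair and $u_i$ the associated functions. Fix $j\in W$ and set $O=V\setminus\{j\}$. Take charts centred at each $x_i$ and $y_i$, using a single chart if $x_i=y_i$. For $i\in O$, extend $u_i$ near $x_i$ by
\[
u_i(x_i)+D_ic(x)\cdot\xi_i-\frac{|\xi_i|^2}{2t_i},
\]
and near $y_i$ by the same formula with $y$ in place of $x$. The two definitions agree when $x_i=y_i$.

At both $x$ and $y$, the function $\Phi=c-\sum_{i\in O}u_i$ has zero gradient in $\xi_O$, and Hessian $C_{OO}+\Theta^{-1}$. This is positive definite for small $t_i>0$. Near each of the two points, $\Phi$ therefore has a unique minimizer in $\xi_O$. It is a $C^1$ function of $\xi_j$, with derivative $R(t)$ at $\xi_j=0$. Call the graphs of these two functions $\Gamma_x$ and $\Gamma_y$.

Each $\det R_i(t)$ is a rational function of $t$. It is not identically zero, by \eqref{neumann} applied to a shortest path from $j$ to $i$. Fix a small positive $t$ for which all these determinants are nonzero at both $x$ and $y$. After shrinking, $\Gamma_x$ and $\Gamma_y$ each project diffeomorphically onto an open subset of every $X_i$, and their projections to $X_j$ are disjoint.

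Extend $u_j$ near $x_j$ and $y_j$ by the minimum value of $\Phi$. The function $c-\sum_iu_i$ is then continuous near all the points $x^U$. Near $x$ and $y$ it is non-negative, and vanishes exactly on $\Gamma_x$ and $\Gamma_y$. Near the other points $x^U$ it is positive. So for small neighbourhoods $N_i$ of $\{x_i,y_i\}$, it is non-negative on $\prod_iN_i$, with zero set $(\Gamma_x\cup\Gamma_y)\cap\prod_iN_i$.

Let $\mu_1$ have a smooth density supported close to $x_1=y_1$. Let $\gamma$ be the average of its lifts to $\Gamma_x$ and $\Gamma_y$. The marginals of $\gamma$ have the stated regularity and are supported in the $N_i$. Thus $\gamma$ is optimal, and every optimal plan is concentrated on $\Gamma_x\cup\Gamma_y$. This set is a graph over $x_j$, so $\gamma$ is the only optimal plan. It is not induced by a map, as it splits almost every $x_1$ equally between two points.
\end{proof}

A branching pair must satisfy one equation for each $i\notin W$. The next lemma reduces these to a single equation, which can then be solved by the implicit function theorem.

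\begin{lemma}\label{path}
Let $x,y$ be a strict pair. Suppose $1=p_0,\dots,p_k$, with $k\geq0$, is an induced path disjoint from $W$, on which $p_k$ is the only vertex with a neighbour in $W$. If $D_{p_k}c(x)=D_{p_k}c(y)$, then $c$ has a branching pair.
\end{lemma}
\begin{proof}
Let $O=V\setminus(W\cup\{1\})$, and take charts centred at $x_i$ for $i\in O$. Freeze $x_1$, and write the remaining variables as $(w,\xi)$, indexed by $W$ and $O$. Set
\[
u_i(\xi_i)=D_ic(x)\cdot\xi_i-\frac{|\xi_i|^2}{2t_i},\qquad\Phi_t(w,\xi)=c(w,\xi)-\sum_{i\in O}u_i(\xi_i).
\]
Let $\xi$ range over a fixed closed ball about $0$, and $w$ over a compact neighbourhood of $\prod_{j\in W}\{x_j,y_j\}$. For small positive $t$, the function $\Phi_t(w,\cdot)$ is strictly convex. Its minimizer $\xi(t,w)=O(|t|)$ solves
\begin{equation}\label{crit}
\xi_i+t_i\big(D_ic(w,\xi)-D_ic(x)\big)=0,\qquad i\in O.
\end{equation}
In particular $\xi(t,x_W)=0$. The minimum value $\Psi_t(w)$ tends uniformly to $c(w,0)$ as $t\to0$.

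Hence there is $\eta>0$ such that $x_W,w$ is a strict pair for $\Psi_t$ whenever $0<t_i<\eta$ for all $i$ and $|w-y_W|<\eta$. Combine the associated functions with the $u_i$ above. As the minimizer in $\xi$ is unique, $x$ and $y'=(x_1,w,\xi(t,w))$ form a strict pair for $c$. By \eqref{crit}, $D_ic(y')=D_ic(x)$ whenever $i\in O$ and $y'_i=x_i$. It remains to choose $(t,w)$ in this range so that
\[
F(t,w):=D_1c(w,\xi(t,w))-D_1c(x)=0.
\]

Equation \eqref{crit} defines $\xi$, and hence $F$, as a $C^1$ function on a full neighbourhood of $(t,w)=(0,y_W)$. Let $t^0$ have entries $\tau$ at $p_1,\dots,p_k$ and $0$ elsewhere. For $l<k$, $D_{p_l}c$ does not depend on $w$. So $D_{p_l}c(y)=D_{p_l}c(x)$ for all $l\leq k$, which gives $\xi(t^0,y_W)=0$ and $F(t^0,y_W)=0$.

Choose a neighbour $j\in W$ of $p_k$. At $(t^0,y_W)$, the derivative $D_{w_j}F$ equals $C_{1j}$ if $k=0$, and $C_{1p_1}R_{p_1}(t^0)$ if $k\geq1$, with all matrices evaluated at $y$. By \eqref{neumann} for the induced path $j,p_k,\dots,p_1$, it is invertible for small $\tau\in(0,\eta)$. Thus $F(t,w)=0$ has a solution $w$ near $y_W$ for every $t$ near $t^0$. Choosing such a $t$ with positive entries finishes the proof.
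\end{proof}

In the next two lemmas, all matrices are evaluated at a single point $x$.

\begin{lemma}\label{linear}
Let $H$ be a connected induced subgraph containing $1$. Let $z=(z_i)_{i\in H}\neq0$ be tangent vectors with support $W=\{i:z_i\neq0\}$, where $1\notin W$. Assume
\begin{align}
\sum_{i\in W\cap U,\ j\in W\setminus U}z_i^TC_{ij}z_j&<0&&\text{whenever $U$ splits $W$},\label{L1}\\
\sum_{j\in W}C_{ij}z_j&=0&&\text{for all }i\in H\setminus W.\label{L2}
\end{align}
Then $c$ has a branching pair.
\end{lemma}
\begin{proof}
Take a shortest path $1=p_0,\dots,p_k,j$ in $H$ from $1$ to $W$. Working in charts, set $y_i=x_i$ for $i\notin W$ and $y_i=x_i+\varepsilon z_i$ for $i\in W\setminus\{j\}$. Since $C_{p_kj}$ is invertible, we can solve $D_{p_k}c(y)=D_{p_k}c(x)$ for $y_j$. By \eqref{L2}, $y_j=x_j+\varepsilon z_j+o(\varepsilon)$. For $U\subseteq W$, Taylor's formula gives
\[
c(x^U)=c(x)+\sum_{i\in U}b_i(\varepsilon)-\frac{\varepsilon^2}{2}\sum_{i\in U,\ l\in W\setminus U}z_i^TC_{il}z_l+o(\varepsilon^2)
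\]
for some numbers $b_i(\varepsilon)$. By \eqref{L1}, the pair $x,y$ is strict for small $\varepsilon>0$, and Lemma \ref{path} applies.
\end{proof}

The last lemma is the key one. Its hypothesis does not involve the position of the vertex $1$.

\begin{lemma}\label{cycle}
Let $i_1,\dots,i_k$, with $k\geq2$, be an induced path, and let $p$ be a further vertex adjacent to $i_1$ and $i_k$ (and possibly to others). Suppose there are vectors $v_{i_1},\dots,v_{i_k}$ with
\begin{equation}\label{test}
v_{i_l}^TC_{i_li_{l+1}}v_{i_{l+1}}<0\quad(1\leq l<k),\qquad C_{pi_1}v_{i_1}+C_{pi_k}v_{i_k}=0.
\end{equation}
Then $c$ has a branching pair, and so does not have the Monge property.
\end{lemma}
\begin{proof}
Let $J=\{i_1,\dots,i_k\}$ and $H_0=J\cup\{p\}$. Multiply the vectors at the interior vertices by a small $\delta>0$, and change $v_{i_1}$ by $O(\delta)$. In this way we keep the inequalities in \eqref{test} and arrange that
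\begin{equation}\label{balance}
\sum_{j\in J}C_{pj}v_j=0.
\end{equation}

\textit{Step 1: a quadratic form.} Let $\Pi_i$ be the orthogonal projection onto $v_i^\perp$. For consecutive vertices $i,j$ of the path, set $b=-C_{ij}v_j$ and $S=bb^T/(b\cdot v_i)+\Pi_i$. Since $b\cdot v_i>0$, the matrix $S$ is positive definite, and $Sv_i=b$. The form
\[
|S^{1/2}\xi_i+S^{-1/2}C_{ij}\xi_j|^2+|\Pi_j\xi_j|^2
\]
has mixed term $2\xi_i^TC_{ij}\xi_j$ and kernel $\R(v_i,v_j)$. Summing along the path gives a positive semi-definite matrix $Q_J$ with off-diagonal blocks $C_{ij}$ and kernel $\R v$.

By \eqref{balance}, the range of $C_{Jp}$ lies in $v^\perp$, so $C_{Jp}=Q_JA$ for some matrix $A$. Define $Q$ on $(\R^n)^{H_0}$ by
\[
\xi^TQ\xi=(\xi_J+A\xi_p)^TQ_J(\xi_J+A\xi_p).
\]
Then $Q$ is positive semi-definite, its off-diagonal blocks are the $C_{ij}$, and its kernel $L=\{\xi:\xi_J+A\xi_p\in\R v\}$ has dimension $n+1$.

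\textit{Step 2: every nonzero $z\in L$ satisfies \eqref{L1}, and satisfies \eqref{L2} on $H_0$.} The second claim is read off from $Qz=0$. For the first, let $U$ split the support of $z$, and write $z=z'+z''$ with the two terms supported in $U$ and in its complement. Since $Qz=0$, the sum in \eqref{L1} equals $-z'^TQz'\leq0$.

If it vanishes, then $z',z''\in L$. One of them vanishes at $p$. It is therefore a nonzero multiple of $v$, and its support is all of $J$. The other is then supported at $p$, and lying in $L$ forces $C_{i_1p}z_p=0$. So it is zero, a contradiction.

\textit{Step 3: reaching the vertex $1$.} If $1\in H_0$, take $H=H_0$ and a nonzero $z\in L$ with $z_1=0$. Otherwise, let $H$ be induced by $H_0$ together with a shortest path from $1$ to $H_0$. Only the last vertex $q$ of this path outside $H_0$ has neighbours in $H_0$. Take a nonzero $z\in L$ with $\sum_{j\in H_0}C_{qj}z_j=0$, and extend it by zero.

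In both cases we impose $n$ linear conditions on a space of dimension $n+1$, so $z$ exists. Lemmas \ref{linear} and \ref{branch} now give the conclusion.
\end{proof}

\section{\textbf{Rigidity of costs with Monge solutions}}

Our main result is the following.

\begin{theorem}\label{rigid}
Let $n\geq2$, and let $c$ be a cost with interaction graph $G$ which has the Monge property.
\begin{enumerate}
\item[(a)] The graph $G$ is distance-hereditary.
\item[(b)] If $c$ is pairwise, then every edge which is not a twin edge lies on a four-cycle whose edges are all flat.
\item[(c)] If $c$ is pairwise and $B$ is a triangle-free block with at least three vertices, then
\[
c_B\simeq-\sum_{ij\in E(B)}a_{ij}\,\phi_i(x_i)\cdot\phi_j(x_j)
\]
for some constants $a_{ij}>0$ and $C^1$ local diffeomorphisms $\phi_i:X_i\to\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose some connected induced subgraph does not preserve distances. Add vertices to it one at a time, keeping it connected, until $G$ is reached. At some step, adding a vertex $p$ shortens a distance. Then $p$ has two neighbours at distance at least $3$ in the preceding subgraph. These are the ends of an induced path $i_1,\dots,i_k$ avoiding $p$, with $k\geq4$.

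Choose $v_{i_1}\neq0$, and define $v_{i_k}$ by the equation in \eqref{test}. Choose $v_{i_2},\dots,v_{i_{k-2}}$ in turn, each in the open half-space prescribed by \eqref{test}. As $n\geq2$, the last choice can be made so that $C_{i_{k-1}i_{k-2}}v_{i_{k-2}}$ and $C_{i_{k-1}i_k}v_{i_k}$ are linearly independent. Some $v_{i_{k-1}}$ then has a negative product with both. This contradicts Lemma \ref{cycle}.

(b) Let $i,j,k,l$ be a four-cycle in which $i$ and $k$ are not adjacent. We apply Lemma \ref{cycle} to the path $i,j,k$, with $p=l$. Given $v_i\neq0$, put $v_k=-C_{lk}^{-1}C_{li}v_i$. No $v_j$ can have a negative product with both $C_{ji}v_i$ and $C_{jk}v_k$, so these are negative multiples of each other. Thus every nonzero vector is an eigenvector of $C_{ji}^{-1}C_{jk}C_{lk}^{-1}C_{li}$, with a positive eigenvalue. It follows that
\begin{equation}\label{holonomy}
C_{ji}=\lambda\,C_{jk}C_{lk}^{-1}C_{li}
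\end{equation}
at every point, for a positive function $\lambda(x_i,x_j,x_k,x_l)$. By rearranging and transposing, \eqref{holonomy} holds for all eight labellings of the cycle, with $\lambda$ or $1/\lambda$.

We claim that $\lambda$ is constant. Fix $x_j,x_k,x_l$, and consider
\[
f(x_i)=D_jc_{ij}(x_i,x_j),\qquad g(x_i)=C_{jk}C_{lk}^{-1}D_lc_{il}(x_i,x_l).
\]
Since $c$ is pairwise, $C_{jk}C_{lk}^{-1}$ does not depend on $x_i$. So $f$ and $g$ are $C^1$ local diffeomorphisms into $\R^n$, and $Df=\lambda Dg$. Locally, $h=f\circ g^{-1}$ has Jacobian matrix $\lambda I$. On a small cube, each component $h^\alpha$ therefore depends only on the coordinate $s^\alpha$, and
\[
\lambda=(h^1)'(s^1)=(h^2)'(s^2).
\]
Hence $\lambda$ is locally constant in $x_i$. By symmetry the same holds in the other three variables, and the claim follows by connectedness.

Now fix $x_k$ and $x_l$ in \eqref{holonomy}. This writes $C_{ji}$ as a matrix function of $x_j$ times a matrix function of $x_i$, so $ij$ is flat. By symmetry, all four edges are flat.

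Finally, let $ij$ be an edge of the block $B$ which is not a twin edge. After possibly exchanging $i$ and $j$, some $k\in B\setminus\{i,j\}$ is adjacent to $j$ but not to $i$. The graph $B-j$ is connected, so by (a) it contains a common neighbour $l$ of $i$ and $k$. The preceding argument applies to the cycle $i,j,k,l$.

(c) Let $ij$ and $il$ be distinct edges of $B$. The vertices $j$ and $l$ are not adjacent, so as above they have a common neighbour $k$ in $B-i$. In particular, every edge of $B$ is flat. Setting $x_j,x_k,x_l$ equal to $o_j,o_k,o_l$ in \eqref{holonomy} gives $C_{ji}(o_j,x_i)=MC_{li}(o_l,x_i)$ for a constant matrix $M$. So the maps $\psi_{ij}$ and $\psi_{il}$ in \eqref{chart} have the same derivative, and hence coincide. Writing $\psi_i$ for this common map, we get
\[
c_B\simeq\sum_{ij\in E(B)}\psi_i(x_i)^TC_{ij}(o)\,\psi_j(x_j).
\]

By (a), all induced cycles in $B$ have length four. Thus $B$ is bipartite, with parts $I$ and $J$ say. To an edge traversed from $i\in I$ to $j\in J$, assign the class of $-C_{ij}(o)$ in the group $GL_n(\R)/\R_{>0}$; to the reverse direction, assign its inverse. By \eqref{holonomy}, the product around each four-cycle is trivial. Every longer cycle has a chord, so by induction the product around every cycle is trivial.

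Consequently there are $g_i\in GL_n(\R)$ and $a_{ij}>0$ with $-C_{ij}(o)=a_{ij}g_ig_j^{-1}$ for all edges with $i\in I$, $j\in J$. Take $\phi_i=g_i^T\psi_i$ for $i\in I$ and $\phi_j=g_j^{-1}\psi_j$ for $j\in J$.
\end{proof}

\begin{remark}
When a conclusion of the theorem fails, the proof gives the marginals of Lemma \ref{branch}, for which \eqref{MP} has no minimizer. The Monge property passes to products of open subsets of the $X_i$. So the theorem also applies, locally, to costs which are $C^2$ and non-degenerate only on part of their domain.
\end{remark}

We next show that parts (a) and (b) are sharp. The reductions of twins in the proof are related to those in \cite[Lemma 2.1]{PV21}.

\begin{theorem}\label{sharp}
Let $G$ be distance-hereditary, let the $X_i\subseteq\R^n$ be convex and open, and let
\[
c=\sum_{ij\in E}\big(-x_i\cdot x_j+g_{ij}(x_i,x_j)\big).
\]
Assume that $g_{ij}=0$ unless $ij$ is a twin edge, and that $g_{ij}\in C^2$ with $\|D^2_{x_ix_j}g_{ij}\|\leq\varepsilon:=1/(2m)$ in operator norm. Then $c$ is $V$-twisted, and so has the Monge property.
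\end{theorem}

\begin{proof}
By Lemma \ref{glue}, we may assume that $G$ is a single block. Call a labelling $(s_i)$ of the vertices of a connected graph by vectors \emph{bad} if its support $W$ is a nonempty proper subset of the vertices, $\sum_{j\sim i}s_j=0$ for all $i\notin W$, and \eqref{cut} holds with $\omega_{ij}=s_i\cdot s_j$. The support cannot be a single vertex, because of the equation at a neighbour of that vertex.

\textit{Step 1: contracting twin edges.} Suppose $c$ is not $V$-twisted. Lemma \ref{minimal} gives a branching pair $x,y$. Let $v=y-x$. Then $\omega_{ij}=v_i\cdot v_j$ on non-twin edges, and $|\omega_{ij}-v_i\cdot v_j|\leq\varepsilon|v_i||v_j|$ on twin edges.

Partition $V$ into classes $K$ of vertices with the same closed neighbourhood. Put $s_K=\sum_{i\in K}v_i$ and $\rho_K=\max_{i\in K}|v_i|$, and let $\nu_K$ be the sum of the $v_j$ over the neighbours of $K$ outside $K$. Let $\theta=(m-1)\varepsilon<1/2$. For $i\in K$ attaining the maximum,
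\[
0\leq\omega(\{i\})\leq v_i\cdot(s_K+\nu_K)-(1-\theta)\rho_K^2,
\]
and therefore
\begin{equation}\label{class}
|s_K+\nu_K|\geq(1-\theta)\rho_K.
\end{equation}

If $K$ contains a vertex $p\notin W$, then $D_pc(x)=D_pc(y)$ gives $|s_K+\nu_K|\leq\theta\rho_K$. By \eqref{class}, $\rho_K=0$. Hence $K$ is disjoint from $W$, and $s_K=\nu_K=0$.

If instead $K\subseteq W$, we claim $s_K\neq0$. Otherwise $\omega(K)=s_K\cdot\nu_K=0$, so $W=K$ by \eqref{cut}. Then $\nu_K=0$, contradicting \eqref{class}.

Thus $(s_K)$ is a bad labelling of the graph of classes. That graph is isomorphic to a connected induced subgraph of $G$, so it is distance-hereditary.

\textit{Step 2: no distance-hereditary graph has a bad labelling.} Consider a smallest counterexample, with labelling $s$ and support $W$. It has no two vertices with the same closed neighbourhood, since the argument of Step 1 with $\varepsilon=0$ would give a smaller one. By \cite{BM}, two cases remain.

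Suppose $a$ has a single neighbour $b$. If $a\notin W$, the equation at $a$ gives $b\notin W$. If $a\in W$ and $b\notin W$, then $\omega(\{a\})=0$, so $W=\{a\}$, which is impossible. So $a$ and $b$ lie both in $W$ or both outside it. Deleting $a$ leaves a bad labelling; to check \eqref{cut}, put $a$ on the same side as $b$.

Suppose $a$ and $b$ are non-adjacent and have the same neighbours, whose labels sum to $\nu$. If $a\notin W$ and $b\in W$, then $\nu=0$, so $\omega(\{b\})=0$ and $W=\{b\}$, which is impossible. If $a,b\in W$ and $s_a+s_b=0$, then $\omega(\{a,b\})=0$, so $W=\{a,b\}$. But then $\nu=0$ and $\omega(\{a\})=0$, contradicting \eqref{cut}. Hence either $a,b\notin W$, or $a,b\in W$ and $s_a+s_b\neq0$. Deleting $b$ and giving $a$ the label $s_a+s_b$ leaves a bad labelling.

Both cases contradict minimality.
\end{proof}

\begin{remark}
On $\R^n$, the choice $g_{ij}=\varepsilon\sin x_i^1\sin x_j^1$ gives a non-flat edge, because $\det C_{ij}$ is not a product of a function of $x_i$ and a function of $x_j$. So, for $n\geq2$, a pair $(G,E')$ is the interaction graph and set of non-flat edges of some pairwise cost with the Monge property if and only if $G$ is distance-hereditary and $E'$ consists of twin edges.
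\end{remark}

In the absence of flat four-cycles, gluing is the only way in which further regular marginals can help.

\begin{theorem}\label{curved}
Let $n\geq2$, let $c$ be pairwise, and assume that no four-cycle of $G$ consists of flat edges. For $1\in P\subseteq V$, the following are equivalent.
\begin{enumerate}
\item[(i)] The cost $c$ is $P$-twisted.
\item[(ii)] Whenever $\mu_i$ is absolutely continuous for all $i\in P$, the solution of \eqref{KP} is unique and induced by a map.
\item[(iii)] $G$ is a block graph, $P$ contains all its cut vertices, and each $c_B$ is $\{r(B)\}$-twisted from $r(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{PVthm} shows that (i) implies (ii), and Lemma \ref{glue} shows that (iii) implies (i). Assume (ii). Then $c$ has the Monge property. By Theorem \ref{rigid}(b) all edges are twin edges, so $G$ is a block graph.

Suppose $q\notin P$ is a cut vertex. As in \cite[Proposition 2.1]{PV21}, take $\mu_q$ to be a Dirac mass and the other marginals absolutely continuous. The problem separates into one for the component of $G-q$ containing $1$, and one for the remaining variables. The product of their solutions is optimal and is not induced by a map, contradicting (ii).

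Finally, suppose $c_B$ is not $\{p\}$-twisted from $p=r(B)$. Lemma \ref{minimal} gives a strict pair for $c_B$ with $W\subseteq B\setminus\{p\}$, at which the values of $D_pc_B$ agree. Extend both points by the same arbitrary coordinates outside $B$. Edges outside $B$ have at most one endpoint in $B$. So the extended pair $x,y$ is strict for $c$, and $D_pc(x)=D_pc(y)$.

Since $B$ is complete, $p$ has a neighbour in $W$. No earlier vertex on a shortest path from $1$ to $p$ has one. Lemmas \ref{path} and \ref{branch} now contradict (ii).
\end{proof}

\begin{remark}
We do not describe the costs on a complete block which satisfy the Kim--Pass condition, nor which weights $a_{ij}$ are possible for a general block in Theorem \ref{rigid}(c). Manifolds of different dimensions are not covered either.
\end{remark}

\section{\textbf{Examples}}

We begin with cycles. The first proposition shows that, among non-degenerate $C^2$ costs, the four-cycle found in \cite{PV20} is the only one with the Monge property, up to changes of coordinates. In particular, every non-degenerate $C^2$ cost satisfying the hypotheses of \cite[Proposition 4.3]{PV} with $n\ge2$ has this form.

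\begin{proposition}[Cyclic costs]
Let $n\geq2$, and let the interaction graph of $c$ be the cycle $1,2,\dots,m$. If $m\geq5$, then $c$ does not have the Monge property. If $m=4$, the following are equivalent.
\begin{enumerate}
\item[(i)] The cost $c$ has the Monge property.
\item[(ii)] The cost $c$ is $\{1,4\}$-twisted.
\item[(iii)] There are $\lambda>0$ and $C^1$ local diffeomorphisms $\phi_i:X_i\to\R^n$, with $\phi_2,\phi_3,\phi_4$ injective, such that
\[
c\simeq-\big(\phi_1\cdot\phi_2+\phi_2\cdot\phi_3+\phi_3\cdot\phi_4+\lambda\,\phi_4\cdot\phi_1\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Cycles of length at least five are not distance-hereditary, so let $m=4$. Theorem \ref{PVthm} shows that (ii) implies (i).

Assume (i). Theorem \ref{rigid}(c) gives the formula in (iii), after rescaling the $\phi_i$. If $\phi_j$ took the same value at two points, with $j\neq1$, then two points of $X$ differing only in this way would form a branching pair. So (iii) holds.

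Assume (iii), and suppose (ii) fails. Take the pair given by Lemma \ref{minimal}, and put $v_i=\phi_i(y_i)-\phi_i(x_i)$. Then $v_i\neq0$ exactly when $i\in W$. Equality of the values of $D_1c$ gives $v_2+\lambda v_4=0$. The numbers $\omega(\{2\})=v_2\cdot v_3$ and $\omega(\{4\})=v_4\cdot v_3$ are non-negative, so both vanish. If $v_2\neq0$, then $\{2\}$ splits $W$, contradicting \eqref{cut}. Hence $W=\{3\}$. Equality of the values of $D_4c$ now gives $v_3=0$, a contradiction.
\end{proof}

The barycentric cost on a compact Riemannian manifold yields Monge solutions whatever the curvature \cite{KP15}. Sums of squared distances behave very differently.

\begin{proposition}[Riemannian costs]
Let $M$ be a smooth Riemannian manifold of dimension $n\geq2$, and let $G$ be connected. Let $X_1=\dots=X_m=\Omega$ be a sufficiently small geodesic ball about a point $o\in M$. The cost $c=\frac12\sum_{ij\in E}d(x_i,x_j)^2$ has the Monge property if and only if either
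\begin{enumerate}
\item[(i)] $G$ is a block graph, or
\item[(ii)] $G$ is distance-hereditary and the curvature of $M$ vanishes on $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use normal coordinates at $o$, and let $h=d^2/2$ and $C=D^2_{xy}h$. We have $D_yh(x,0)=-x$ and $D_xh(0,y)=-y$, so $C(x,0)=C(0,y)=-I$. Take $\Omega$ so small that $h$ is smooth and $\|C+I\|\leq1/(2m)$ on $\Omega\times\Omega$.

In case (i) every edge is a twin edge, and in case (ii) $h\simeq-x\cdot y$. Theorem \ref{sharp} applies in both cases.

Conversely, suppose $c$ has the Monge property and $G$ is not a block graph. By Theorem \ref{rigid}, $G$ is distance-hereditary and $h$ satisfies \eqref{flat}. Hence $C\equiv-I$. Since $h(x,0)=|x|^2/2$ and $h(0,y)=|y|^2/2$, this gives $d(x,y)=|x-y|$ on $\Omega$.
\end{proof}

Thus, near any point of nonzero curvature, there are smooth marginals for which the four-cycle problem \eqref{MP} has no solution. The exponent $2$ is just as special as flatness.

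\begin{proposition}[Power costs]
Let $n\geq2$, $\alpha\in\R\setminus\{0,1,2\}$ and $\kappa_{ij}\neq0$. Let $X_1,\dots,X_m\subset\R^n$ be disjoint open balls, and let $G$ be connected and not a block graph. Then $c=\sum_{ij\in E}\kappa_{ij}|x_i-x_j|^\alpha$ does not have the Monge property.
\end{proposition}

\begin{proof}
The determinant of $C_{ij}$ is a nonzero constant times $|x_i-x_j|^{n(\alpha-2)}$. If $ij$ were flat, then for distinct $x_i,x_i'\in X_i$ the ratio $|x_i-x_j|/|x_i'-x_j|$ would be constant for $x_j$ in an open set, which is false. So no edge is flat. As $G$ has a non-twin edge, Theorem \ref{rigid}(b) applies.
\end{proof}

The assumption $n\geq2$ in Theorem \ref{rigid} is essential, in view of \cite[Proposition 4.1]{PV}. On the line, Lemma \ref{cycle} shows instead that the sign condition in that proposition is necessary.

\begin{proposition}[One dimensional costs]
Let the $X_i$ be open intervals, and let $c$ be a cost with interaction graph $G$ which has the Monge property. Then, after reflecting some of the variables, $C_{ij}<0$ for all $ij\in E$.
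\end{proposition}

\begin{proof}
Give the edge $ij$ the sign of $-C_{ij}$. Let $p,i_1,\dots,i_k$ be an induced cycle on which the product of the signs is negative. The inequalities in \eqref{test} determine the signs of the $v_{i_l}$ from that of $v_{i_1}$, and they make $C_{pi_1}v_{i_1}$ and $C_{pi_k}v_{i_k}$ have opposite signs. So \eqref{test} can be solved, contradicting Lemma \ref{cycle}.

Hence the product is positive on induced cycles and, by splitting along chords, on all cycles. Reflect the variables so that the edges of a spanning tree are positive. Then all edges are positive.
\end{proof}

\end{document}
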